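# Variance Breakdown beyond Huber's Estimator: The Minimax Risk of Iterative Robust Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the linear model $Y=X\theta+W$ with Gaussian predictors, $n/p\to m\in(1,\infty)$, and errors from the gross-errors class $\mathcal F_\varepsilon$. Donoho and Montanari showed that the best-tuned Huber estimator has worst-case asymptotic variance $1/(i_H(\varepsilon)-1/m)$, where $i_H$ is Huber's minimal Fisher information. This variance breaks down when $m\, i_H(\varepsilon)\le1$.

We let the statistician use any algorithm that reaches $X$ through matrix–vector products, chosen adaptively by arbitrary rules. The minimax risk is then the solution $V^*$ of
$$
V=\frac{1}{\inf_{F\in\mathcal F_\varepsilon} I\big(F\star N(0,V/m)\big)} .
$$
Any risk above $V^*$ is achieved with a bounded number of products, using redescending scores. Any risk below $V^*$ requires $\Omega(n)$ products, the order needed to read all of $X$. Earlier sharp lower bounds applied to a fixed number of iterations.

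Whenever it is finite, $V^*$ is strictly smaller than the Huber value. It breaks down exactly when $m\, i_M(\varepsilon)\le 1$, where $i_M$ is the minimal Fisher information in a problem of Mallows. As the clean fraction $\alpha=1-\varepsilon$ tends to zero, the critical number of observations per parameter is asymptotic to $\pi^2/(\alpha^2\log(1/\alpha))$, against $\pi/(2\alpha^2)$ for Huber's estimator.

## 1. Introduction

In 1964 Huber [Hub64] posed robust estimation as a game between a statistician and Nature, and found its value and both optimal strategies. Half a century later, Donoho and Montanari [DM15] replayed the game with the number of parameters proportional to the sample size, confining the statistician to Huber's estimators. They found that the value can be infinite, and they closed by suggesting that other estimators might do far better.

We determine how much better an iterative method can do.

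### 1.1 Huber's Game in High Dimensions

We observe $X\in\mathbb R^{n\times p}$, with i.i.d. $N(0,1/n)$ entries, and
$$
Y=X\theta+W,\qquad n/p\to m\in(1,\infty).
$$
The errors $W_i$ are i.i.d. and independent of $X$. Write $N_t$ for the centered normal law of variance $t$. The error law lies in
$$
\mathcal F_\varepsilon=\{(1-\varepsilon)N_1+\varepsilon H:\ H\text{ a probability on }\mathbb R\},\qquad 0<\varepsilon<1 .
$$
The loss is $\|\hat\theta-\theta\|^2/p$. For Huber's estimator, its limit is the per-coordinate asymptotic variance.

Let $I$ denote Fisher information for location, and put $i_H(\varepsilon)=\min_{\mathcal F_\varepsilon}I$. The minimax value over tunings of Huber's estimator, obtained in [DM15], is
$$
V_H(\varepsilon,m)=\frac1{i_H(\varepsilon)-1/m}\quad\text{if } m\,i_H(\varepsilon)>1,\qquad V_H=\infty\quad\text{otherwise}.
$$

### 1.2 Algorithms as Strategies

Large regressions are usually fitted by repeated multiplication with $X$ and $X^{\mathsf T}$. We count these multiplications and make all other computation free.

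**Definition 1.1.** A *$k$-round algorithm* receives $Y$ and a random seed. In round $j=1,\dots,k$ it chooses $v_j\in\mathbb R^p$ and is told $Xv_j$. It then chooses $u_j\in\mathbb R^n$ and is told $X^{\mathsf T}u_j$. The choices, and the final output $\hat\theta$, are arbitrary measurable functions of what it has seen.

One round evaluates the gradient of any $(M)$-criterion, convex or not. The definition covers gradient, accelerated and Langevin methods, iterative trimming by gradient steps, Krylov methods, and approximate message passing (AMP). With $p$ rounds one can read $X$ and compute any estimator.

### 1.3 Minimax Variance

Define
$$
i(\varepsilon,t)=\inf_{F\in\mathcal F_\varepsilon}I(F\star N_t),\qquad
i_M(\varepsilon)=\inf_H I\big((1-\varepsilon)N_1+\varepsilon H\star N_1\big).
$$
The second minimization is Mallows' problem [Mal78, BC83]. If $m\,i_M(\varepsilon)>1$, let $V^*=V^*(\varepsilon,m)$ be the solution of
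$$
V\cdot i(\varepsilon,V/m)=1, \tag{1}
$$
which exists and is unique by Lemma 3.2. Otherwise put $V^*=\infty$.

**Theorem 1.2.** *Fix $\varepsilon\in(0,1)$, $m>1$ and $0<V<\infty$.*

*(a) If $V>V^*$, then for every $\rho<\infty$ there is an algorithm with $O(\log(2+\rho))$ rounds, a number independent of $n$, such that*
$$
\sup_{F\in\mathcal F_\varepsilon}\ \sup_{\|\theta\|^2\le\rho p}\ \mathbb P\big(\|\hat\theta-\theta\|^2/p>V\big)\to0 .
$$

*(b) If $V<V^*$, there are $F\in\mathcal F_\varepsilon$, $\rho<\infty$ and $c>0$ such that, for all large $n$, every algorithm with at most $cn$ rounds satisfies*
$$
\inf_{\|\theta\|^2\le\rho p}\ \mathbb P\big(\|\hat\theta-\theta\|^2/p\le V\big)\le e^{-cn}.
$$
*This holds even if the algorithm knows $F$.*

*(c) We have $i_M(\varepsilon)>i_H(\varepsilon)$, and $V^*<V_H$ whenever $V^*$ is finite.*

The value of the game is therefore the same for every budget of rounds with $k_n\to\infty$ and $k_n=o(n)$.

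For a known log-concave $F$, the analogue of (1) describes the best convex $(M)$-estimator; see Bean, Bickel, El Karoui and Yu [BBEY13]. Running AMP with a minimax nonlinearity is an idea of Donoho, Johnstone and Montanari [DJM13], who obtained the compressed-sensing counterpart of the curve $m\,i_M=1$ for that algorithm. Part (a) adapts their idea to the regression AMP of [DM16].

Part (b) is the main contribution. Celentano, Montanari and Wu [CMW20], and then Montanari and Wu [MW22], proved that Bayes AMP is optimal among first-order methods with Lipschitz updates and a *fixed* number of iterations. That leaves open whether $\log n$ or $\sqrt n$ iterations could do better. Results for growing numbers of iterations, such as [LW24], analyze particular algorithms.

For unrestricted adaptive products, Simchowitz, El Alaoui and Recht [SER18] used likelihood ratios to prove logarithmic lower bounds for principal components. Braverman, Hazan, Simchowitz and Woodworth [BHSW20] proved a linear lower bound for solving ill-conditioned least squares to high accuracy. To our knowledge, Theorem 4.1 below is the first lower bound in regression that is sharp in the risk and holds for linearly many products.

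### 1.4 Variance Breakdown

By Theorem 1.2, leaving Huber's estimator postpones breakdown but does not remove it. Breakdown still occurs where a Fisher information per parameter equals one, now with Mallows' information in place of Huber's. Under heavy contamination the ratio of the two is unbounded.

**Theorem 1.3.** *As $\alpha=1-\varepsilon\to0$,*
$$
i_M(\varepsilon)\sim\frac{\alpha^2\log(1/\alpha)}{\pi^2}.
$$

Huber's estimator is known to succeed with $n\gtrsim p/\alpha^2$ observations [dNS21], and there is a statistical-query lower bound of order $\sqrt p/\alpha^2$, up to logarithms [DGKLP25]. In our model, with $n\to\infty$ first, the order $p/\alpha^2$ can be improved by exactly one logarithm.

### 1.5 Illustration

The table gives the number $m_c$ of observations per parameter above which the worst-case risk is bounded.

| Method | $m_c$ | $m_c-1$ as $\varepsilon\to0$ | $m_c$ as $\alpha\to0$ |
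|---|---|---|---|
| Huber's estimator | $1/i_H$ | $2\varepsilon\log(1/\varepsilon)$ | $\pi/(2\alpha^2)$ |
| Best algorithm with $o(n)$ rounds | $1/i_M$ | $2\varepsilon\log(1/\varepsilon)$ | $\pi^2/(\alpha^2\log(1/\alpha))$ |
| Exhaustive search (Section 6) | $1/\alpha$ | $\varepsilon$ | $1/\alpha$ |

The small-$\varepsilon$ entries in the first two rows are classical. Indeed $1-i_M$ is the minimax risk for a sparse normal mean, and $1-i_H$ is the minimax risk of soft thresholding [Bic83, DJM13]. Under light contamination, then, Huber's breakdown curve is optimal to first order among algorithms with $o(n)$ rounds.

## 2. Reminders

Throughout, $Z$ is standard normal. We write $P_S$ for the projection on a subspace $S$, and $P_S^\perp$ for the complementary projection. The density of $N_s$ is $\varphi_s$, and
$$
\varphi_s^S(x)=(2\pi s)^{-\dim S/2}\exp(-\|P_Sx\|^2/2s).
$$

### 2.1 Fisher Information

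Let $f$ be a smooth positive sub-probability density with $I(f)=\int f'^2/f<\infty$. For bounded Lipschitz $\psi$, integration by parts gives
$$
\Gamma(\psi,f):=\int(2\psi'-\psi^2)f=I(f)-\int(\psi+f'/f)^2f . \tag{2}
$$
Hence $I(f)=\sup_{\psi\in C_c^\infty}\Gamma(\psi,f)$.

We also use Stam's inequality, $1/I(F\star N_t)\ge1/I(F)+t$, and Tweedie's formula: if $R=W+\sqrt s\,Z$ has density $f$, then $\mathbb E[Z/\sqrt s\mid R]=-f'(R)/f(R)$.

### 2.2 State Evolution

We need the following special case of [BMN20, Theorem 1], which extends [BM11].

**Theorem 2.1.** *Let $u^0\in\mathbb R^p$ be deterministic, with $\|u^0\|^2/n\to\tau_0^2>0$. Let $f_k:\mathbb R^n\to\mathbb R^n$ be deterministic and Lipschitz, uniformly in $n$. Assume that $n^{-1}\mathbb E\langle f_k(z),f_l(z')\rangle$ has a finite limit whenever the pairs $(z_i,z_i')$ are i.i.d. centered Gaussian with a fixed covariance. With $\mathbf Z\sim N(0,I_n)$, put*
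$$
\tau_{k+1}^2=\lim\frac{\mathbb E\|f_k(\tau_k\mathbf Z)\|^2}{mn},\qquad d_k=\frac1n\mathbb E\,\mathrm{div}f_k(\tau_k\mathbf Z),
$$
*and assume every $\tau_k>0$. With $f_{-1}=0$, define*
$$
z^k=Xu^k-\tfrac pn f_{k-1}(z^{k-1}),\qquad u^{k+1}=X^{\mathsf T}f_k(z^k)-d_ku^k .
$$
*Then for fixed $k$, in probability, $\|u^k\|^2/n\to\tau_k^2$ and $\phi_n(z^k)-\mathbb E\phi_n(\tau_k\mathbf Z)\to0$ for all functions $\phi_n$ with Lipschitz constant $O(n^{-1/2})$.*

### 2.3 Gaussian Conditioning

Put $G=\sqrt n\,X$ and fix the seed of an algorithm. By Gram–Schmidt, as in [SER18, MW22], we may assume that the $v_j$ are orthonormal, and likewise the $u_j$. Let $V_j$ and $U_j$ be the spans of the first $j$ queries of each kind. At the cost of one extra round, we may also assume $\hat\theta\in V_k$.

The new information in round $j$ is
$$
g_j=P^\perp_{U_{j-1}}Gv_j,\qquad h_j=P^\perp_{V_j}G^{\mathsf T}u_j .
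$$
We regard the algorithm as a function of $Y$ and the transcript $\mathcal T_\ell=(g_1,h_1,\dots,g_\ell,h_\ell)$. By induction,
$$
G=\sum_{j\le\ell}g_jv_j^{\mathsf T}+\sum_{j\le\ell}u_jh_j^{\mathsf T}+P^\perp_{U_\ell}GP^\perp_{V_\ell}. \tag{3}
$$

Let $Q_y$ be the law of the transcript when the algorithm is run on a *fixed* input $y$. Orthogonal components of a standard Gaussian are independent, which gives the following standard facts under $Q_y$ [BM11, SER18]:

- Given the past, $g_j\sim N(0,P^\perp_{U_{j-1}})$ and $h_j\sim N(0,P^\perp_{V_j})$.
- Given $\mathcal T_\ell$, the last term of (3) has the law of $P^\perp_{U_\ell}G'P^\perp_{V_\ell}$, where $G'$ is an independent copy of $G$.

## 3. Least-Informative Effective Noise

### 3.1 The Minimal Information Curve

Put $\mathcal J(t)=t\,i(\varepsilon,t)$ and $\mathcal J(\infty)=i_M(\varepsilon)$. Equation (1) then reads $m\mathcal J(V/m)=1$. Let $\overline{\mathcal F}_\varepsilon$ be the class $\mathcal F_\varepsilon$ with $H$ allowed to charge $\pm\infty$.

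**Lemma 3.1 (One score serves all contaminations).** *For $0<t<\infty$ and $v<i(\varepsilon,t)$, there is $\psi\in C_c^\infty$ such that*
$$
\mathbb E(2\psi'-\psi^2)(W+\sqrt t\,Z)\ge v\qquad\text{whenever } W\sim F\in\overline{\mathcal F}_\varepsilon .
$$

**Lemma 3.2.** *The function $\mathcal J$ is continuous and strictly increasing on $(0,\infty]$, with $\mathcal J(0+)=0$. Moreover $\mathcal J(t)>i_H(\varepsilon)/(1+1/t)$ for $0<t\le\infty$.*

### 3.2 AMP with Redescending Scores

Let $V>V^*$. By Lemma 3.2 we may choose $q<1$ with $q\,m\mathcal J(V/m)>1$. Put
$$
t_1=\frac1m\Big((1-\varepsilon)\,\mathbb E\,\mathrm{sech}^2(\sqrt{\rho+2}\,Z)\Big)^{-2},\qquad t_{k+1}=q\,t_k .
$$
Let $K$ be the first index with $t_K<V/m$. Since $t_1=O(\rho+2)$, we have $K=O(\log(2+\rho))$.

Take $\psi_0=\tanh$. For $1\le k<K$ we have $i(\varepsilon,t_k)>1/(mt_{k+1})$. Lemma 3.1 therefore supplies $\psi_k\in C_c^\infty$ with
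$$
\mathbb E(2\psi_k'-\psi_k^2)(W+\sqrt{t_k}\,Z)\ge\frac1{m\,t_{k+1}}\qquad\text{on }\overline{\mathcal F}_\varepsilon. \tag{4}
$$

Start from $\hat\theta^0\sim N(0,I_p)$, $\Psi^{-1}=0$ and $\hat\varsigma_0=0$. Draw independent $\xi^k\sim N(0,I_n)$. For $k=0,\dots,K-1$, take three steps.

- **Residuals.** $S^k=Y-X\hat\theta^k+\frac pn\Psi^{k-1}+\hat\varsigma_k\xi^k$.
- **Update.** With $\hat B_k=\frac1n\sum_i\psi_k'(S_i^k)$, put $\Psi^k=\psi_k(S^k)/\hat B_k$ and $\hat\theta^{k+1}=\hat\theta^k+X^{\mathsf T}\Psi^k$. If $\hat B_k=0$, put $\Psi^k=0$.
- **Padding.** $\hat\varsigma_{k+1}=\big(t_{k+1}-\|\Psi^k\|^2/(mn)\big)_+^{1/2}$.

The padding raises the effective Gaussian noise to the level for which the next score was designed.

**Proposition 3.3.** *The output $\hat\theta^K$ satisfies the conclusion of Theorem 1.2(a).*

## 4. A Barrier for All Algorithms

In this section the coordinates of $\theta$ are i.i.d. copies of a sub-Gaussian variable $\Theta$, independent of $(X,W)$. Put
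$$
\mathrm{mmse}(\gamma)=\mathbb E\big(\Theta-\mathbb E[\Theta\mid\sqrt\gamma\,\Theta+Z]\big)^2,
$$
a continuous function of $\gamma$.

**Theorem 4.1.** *Let $F=F^\circ\star N_{\sigma^2}$, where $\sigma>0$ and $F^\circ$ is any probability on $\mathbb R$. Suppose that $t>0$ satisfies*
$$
\mathrm{mmse}\big(I(F\star N_t)\big)>m\,t. \tag{5}
$$
*Then there is $c>0$ such that, for all large $n$, every algorithm with at most $cn$ rounds obeys*
$$
\mathbb P\big(\|\hat\theta-\theta\|^2<nt\big)\le e^{-cn}.
$$

Condition (5) says that the state evolution of Bayes AMP cannot descend through the level $t$. The theorem says the same of every algorithm with few rounds. The prior need not be Gaussian, so the theorem also applies to noisy compressed sensing. There it proves, within Definition 1.1, the hardness conjectured in [BKMMZ19] at every level satisfying (5).

State evolution is not available for $cn$ arbitrary steps. We instead compare the real experiment with simpler ones, in which the answers are Gaussian observations of preassigned strengths. Only $e^{O(k)}$ choices of strengths are needed, so a union bound over them is affordable.

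### 4.1 The Real Experiment

Use the normal form of Section 2.3. Put $\beta=\theta/\sqrt n$ and write $Y=G\beta+W^\circ+\sigma\mathbf Z$, with $W_i^\circ\sim F^\circ$. Define
$$
a_j^\circ=\langle v_j,\beta\rangle,\qquad b_j=\langle h_j,\beta\rangle,\qquad r_j=\|P^\perp_{V_j}\beta\|^2 .
$$
Since $\|\hat\theta-\theta\|^2\ge nr_k$, it suffices to bound $\mathbb P(r_k<t)$.

For fixed $\ell$, we take densities of $(\theta,W^\circ,Y,\mathcal T_\ell)$ with respect to
$$
\mathbb M=\mathbb P(d\theta)\,\mathbb P(dW^\circ)\,dy\,Q_y(d\mathcal T_\ell).
$$
For $a\in\mathbb R^\ell$, put $e(a)=Y-W^\circ-\sum_{j\le\ell}a_jg_j$.

**Lemma 4.2.** *In the real experiment the density is*
$$
\mathsf p=\varphi^{U_\ell^\perp}_{\sigma^2+r_\ell}\big(e(a^\circ)\big)\prod_{j\le\ell}\varphi_{\sigma^2}\big(\langle u_j,e(a^\circ)\rangle-b_j\big).
$$

### 4.2 Decoupled Experiments

A *schedule* is a deterministic tuple $\mathfrak s=(\ell,a,\tau,\lambda)$, where $a,\lambda\in\mathbb R^\ell$, all $a_j\neq0$, and $\tau\ge t$. It determines times
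$$
s_j=\sigma^2+\tau+\sum_{j<i\le\ell}a_i^2,\qquad 0\le j\le\ell .
$$

**Definition 4.3.** In the *decoupled experiment* $\mathbb P_{\mathfrak s}$, draw independently $\theta$, $W^\circ$, a standard Brownian motion $\mathsf B$ in $\mathbb R^n$, and vectors $\zeta_j\sim N(0,I_p)$. Run the algorithm with
$$
Y=W^\circ+\mathsf B(s_0),\qquad
g_j=P^\perp_{U_{j-1}}\frac{\mathsf B(s_{j-1})-\mathsf B(s_j)}{a_j},\qquad
h_j=P^\perp_{V_j}(\lambda_j\beta+\zeta_j).
$$

No matrix appears here. The $g_j$ gradually remove Gaussian noise from the errors, while the $h_j$ are noisy copies of $\beta$.

Put $x_j=\langle u_j,e(a)\rangle$.

**Lemma 4.4.** *Under $\mathbb P_{\mathfrak s}$ we have $x_j=\langle u_j,\mathsf B(s_j)\rangle$, and the density is*
$$
\mathsf q_{\mathfrak s}=\varphi^{U_\ell^\perp}_{s_\ell}\big(e(a)\big)\prod_{j\le\ell}\varphi_{s_j}(x_j)\,\exp\big(\lambda_jb_j-\tfrac12\lambda_j^2r_j\big).
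$$

### 4.3 Comparison

The query $v_{\ell+1}$ is a function of $(Y,\mathcal T_\ell)$. So in either experiment we may define
$$
E_{\mathfrak s}(\eta)=\Big\{\sum_{j\le\ell}(\lambda_j-x_j/s_j)^2\le\eta^2n,\quad r_{\ell+1}<t\Big\}.
$$
On this event the preassigned strengths $\lambda_j$ agree with the realized values $x_j/s_j$, and the algorithm crosses the barrier.

**Lemma 4.5 (Decoupled experiments dominate).** *There are $C,c_1>0$ with the following property for all large $n$. For each $\eta\in(0,1)$ and $1\le k\le p$, there is a family of at most $(C/\eta)^{2k}$ schedules, all with $\ell<k$, such that*
$$
\mathbb P(r_k<t)\le e^{-c_1n}+e^{C(k+\eta n)}\sum_{\mathfrak s}\mathbb P_{\mathfrak s}\big(E_{\mathfrak s}(\eta)\big).
$$

**Lemma 4.6 (No decoupled experiment crosses).** *There are $c_0,\eta_0>0$ such that, for all large $n$, every schedule with $\ell\le c_0n$ satisfies $\mathbb P_{\mathfrak s}(E_{\mathfrak s}(\eta_0))\le e^{-c_0n}$.*

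None of these constants depends on the algorithm.

*Proof of Theorem 4.1.* Choose $\eta<\min(\eta_0,1)$ with $C\eta\le c_0/3$. Suppose that $k\le\min(p,c_0n)$ and $k(C+2\log(C/\eta))\le c_0n/3$. The two lemmas then give
$$
\mathbb P(r_k<t)\le e^{-c_1n}+e^{-c_0n/3}.
$$
Average over the seed and take $c$ small. ∎

## 5. Evaluation of the Minimax Variance

*Proof of Theorem 1.2.* Part (a) is Proposition 3.3.

For (b), Lemma 3.2 gives $t>V/m$ with $m\mathcal J(t)<1$. This includes the case $m\,i_M\le1$, by strict monotonicity. So some $F_0\in\mathcal F_\varepsilon$ has $mt\,I(F_0\star N_t)<1$.

Let $F$ be the law of $(W+\sqrt\delta Z)/\sqrt{1+\delta}$, where $W\sim F_0$. Then $F\in\mathcal F_\varepsilon$, it has a Gaussian convolution factor, and
$$
I(F\star N_t)=(1+\delta)\,I(F_0\star N_{\delta+t(1+\delta)})\le(1+\delta)\,I(F_0\star N_t).
$$
For small $\delta$ we still have $mt\,I(F\star N_t)<1$.

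Take $\Theta\sim N_{\rho/2}$, so that $\mathrm{mmse}(\gamma)=1/(\gamma+2/\rho)$. For large $\rho$, condition (5) holds. For large $n$ we have $nt>pV$, and the prior gives the ball $\|\theta\|^2\le\rho p$ mass at least $1/2$. By Theorem 4.1, some point of this ball has success probability at most $2e^{-cn}$. Decreasing $c$ gives (b).

For (c), Lemma 3.2 at $t=\infty$ gives $i_M>i_H$. If $V_H<\infty$, then $t=V_H/m$ solves $m\,i_H/(1+1/t)=1$. Hence $m\mathcal J(V_H/m)>1$, and so $V^*<V_H$. ∎

The bound in Theorem 4.1 is exponential, so it survives a union bound over $e^{cn/2}$ algorithms. Restarts and tuning therefore do not help, even if an oracle who knows $\theta$ selects the best of that many runs.

## 6. Discussion

The breakdown at $m\,i_M=1$ is computational. With unlimited computation, the counting condition $m(1-\varepsilon)>1$ already gives bounded risk. Wu and Verdú [WV12] proved the corresponding fact in compressed sensing, and a standard net argument gives it here.

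Fix $1/m<\alpha'<1-\varepsilon$, and choose $L$ with $(1-\varepsilon)\mathbb P(\sqrt2|Z|\le L)>\alpha'$. In a maximal $1$-separated subset of $\mathbb R^p$, look for a point $b$ such that at least $\alpha'n$ coordinates of $Y-Gb$ lie in $[-L,L]$, and output $\sqrt n\,b$.

The point nearest to $\beta$ qualifies with probability tending to one. A point at distance at least $r\ge\max(1,L)$ qualifies with probability at most $2^n(L/r)^{\alpha'n}$. At most $(5r)^p$ points lie within distance $2r$. Summing over dyadic $r$ shows that, with probability tending to one, no point beyond a fixed distance qualifies, whatever $\theta$ and $F$ may be.

So in the region $m\,i_M(\varepsilon)\le1<m(1-\varepsilon)$, a finite worst-case risk can be guaranteed with $p$ rounds and cannot with $o(n)$ rounds.

We have not proved hardness for all polynomial-time algorithms. Methods that use every row of $X$ individually, such as a full pass of stochastic gradient descent, cost order $n$ rounds in our accounting and escape the bound. The proof also uses the Gaussian design essentially, and the constant $c$ depends on the target risk.

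## Appendix: Proofs

### Proof of Lemma 3.1

Let $\mathcal H$ be the compact convex set of probabilities on $[-\infty,\infty]$. For $H\in\mathcal H$ and $t\in(0,\infty]$, let $f_{t,H}$ be the density of $(1-\varepsilon)N_{1+1/t}+\varepsilon H\star N_1$, with the mass at infinity discarded. Rescaling by $\sqrt t$ shows that $\mathcal J(t)$ is the infimum of $I(f_{t,H})$ over $H$ carried by $\mathbb R$.

The functional $I$ is subadditive and homogeneous. Replacing the mass at infinity by a multiple of $N_s$ therefore raises it by at most $1/s$. So the infimum over $\mathcal H$ is the same.

For $\psi\in C_c^\infty$, the quantity $\Gamma(\psi,f_{t,H})$ is continuous and affine in $H$, and concave in $\psi$. The minimax theorem gives
$$
\mathcal J(t)=\min_{H\in\mathcal H}I(f_{t,H})=\sup_{\psi\in C_c^\infty}\ \min_{H\in\mathcal H}\Gamma(\psi,f_{t,H}). \tag{6}
$$
Take a nearly optimal $\psi$ and replace it by $\psi(x/\sqrt t)/\sqrt t$. ∎

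### Proof of Lemma 3.2

Take a minimizer in (6), and rescale it so that its Gaussian component is $(1-\varepsilon)N_1$. The resulting density $f$ is smooth and positive, with $I(f)=(1+1/t)\mathcal J(t)$.

Let $\psi_\kappa(x)=\max(-\kappa,\min(x,\kappa))$ be Huber's minimax score. Since $2\psi_\kappa'-\psi_\kappa^2\ge-\kappa^2$,
$$
\Gamma(\psi_\kappa,f)\ge(1-\varepsilon)\Gamma(\psi_\kappa,\varphi_1)-\varepsilon\kappa^2=i_H(\varepsilon).
$$
The equality holds because Huber's least informative law has score $\psi_\kappa$ and puts its contamination on $|x|>\kappa$ [Hub64]. The smooth function $-f'/f$ cannot equal $\psi_\kappa$, so (2) gives $I(f)>i_H$. This proves the last assertion, and shows that $\mathcal J>0$.

For $t'<t\le\infty$, put $d=1/t'-1/t$. Then $f_{t,H}\star\varphi_d=f_{t',H\star N_d}$, and Stam's inequality gives $1/\mathcal J(t')\ge1/\mathcal J(t)+d$. Thus $\mathcal J$ is strictly increasing.

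Also $\mathcal J(t)/t=i(\varepsilon,t)$ is nonincreasing, so $\mathcal J$ is continuous on $(0,\infty)$. For fixed $\psi$, the inner minimum in (6) is continuous at $t=\infty$. Hence $\mathcal J$ is lower semicontinuous there, and by monotonicity it is continuous there. Finally, the choice $F=N_1$ gives $\mathcal J(t)\le t/(1+t)$. ∎

### Proof of Proposition 3.3

It suffices to treat an arbitrary sequence $(F_n,\theta_n)$. Passing to a subsequence, assume that $\|\theta_n\|^2/p$ converges and that $F_n\to F\in\overline{\mathcal F}_\varepsilon$ weakly on $[-\infty,\infty]$.

Almost surely, the empirical law of $(W_i,\xi_i^0,\dots,\xi_i^{K-1})$ converges to $F\otimes N(0,I_K)$. Also $\|\theta-\hat\theta^0\|^2/n\to\tau_0^2\in(0,\rho+1]$. Condition on $W$, the $\xi^k$ and $\hat\theta^0$.

Put $\varsigma_0=0$ and $\varsigma_k=(t_k-\tau_k^2)_+^{1/2}$ for $k\ge1$. Define recursively
$$
A_k=\mathbb E\psi_k^2(S),\qquad B_k=\mathbb E\psi_k'(S),\qquad \tau_{k+1}^2=\frac{A_k}{mB_k^2},\qquad\text{where } S\sim F\star N_{\tau_k^2+\varsigma_k^2}.
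$$
We have $0<A_0\le1$ and $B_0\ge(1-\varepsilon)\mathbb E\,\mathrm{sech}^2(\sqrt{\rho+2}\,Z)$, so $0<\tau_1^2\le t_1$.

If $\tau_k^2\le t_k$, then $\tau_k^2+\varsigma_k^2=t_k$ and (4) applies. It gives $A_k,B_k>0$ and
$$
B_k^2/A_k\ge2B_k-A_k\ge 1/(mt_{k+1}).
$$
By induction, $0<\tau_k^2\le t_k$ for $1\le k\le K$.

Apply Theorem 2.1 with $u^0=\theta-\hat\theta^0$ and
$$
f_k(z)=-\psi_k(W+z+\varsigma_k\xi^k)/B_k .
$$
The required limits exist because they are empirical averages of bounded functions, continuous on $[-\infty,\infty]\times\mathbb R^K$. Moreover $d_k\to-1$.

The algorithm is this same recursion, with $u^k=\theta-\hat\theta^k$, except that it uses $(\hat B_k,\hat\varsigma_k,-1)$ in place of $(B_k,\varsigma_k,d_k)$. We compare the two by induction.

Suppose that their vectors $u^k$ and $z^k$ differ by $o_P(\sqrt n)$ in norm, and that $\hat\varsigma_k\to\varsigma_k$ in probability. The functions $\psi_k$ and $\psi_k'$ are bounded and Lipschitz. Theorem 2.1 therefore gives $\hat B_k\to B_k$ and $\hat\varsigma_{k+1}\to\varsigma_{k+1}$, and the two score vectors differ by $o_P(\sqrt n)$. Since $\|X\|_{\rm op}=O_P(1)$, so do the next iterates.

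Thus $\|\hat\theta^K-\theta\|^2/p\to m\tau_K^2\le mt_K<V$ in probability. ∎

### Proof of Lemma 4.2

The law of $(\theta,W^\circ,G,Y)$ has density $\varphi^{\mathbb R^n}_{\sigma^2}(y-W^\circ-G\beta)$ with respect to the product measure $\mathbb P(d\theta)\mathbb P(dW^\circ)\mathbb P(dG)\,dy$.

Fix $(\theta,W^\circ,y)$ and average this density over $G$ given $\mathcal T_\ell$. Section 2.3 applies because $y$ is fixed. By (3), the conditional law of $G\beta$ is
$$
N\Big(\sum_j a_j^\circ g_j+\sum_j b_ju_j,\ \ r_\ell P^\perp_{U_\ell}\Big).
$$
Convolve with $N(0,\sigma^2I_n)$ and split $\mathbb R^n=U_\ell\oplus U_\ell^\perp$. This gives $\mathsf p$. ∎

### Proof of Lemma 4.4

Put $e_j=Y-W^\circ-\sum_{i\le j}a_ig_i$ and $S_j=U_{j-1}^\perp$. The spaces $S_j$ decrease, so Definition 4.3 gives
$$
P_{S_j}e_{j-1}=P_{S_j}\mathsf B(s_{j-1}),\qquad P_{S_j}e_j=P_{S_j}\mathsf B(s_j).
$$
Since $u_j\in S_j$ and $g_i\perp u_j$ for $i>j$, we get $x_j=\langle u_j,e_j\rangle=\langle u_j,\mathsf B(s_j)\rangle$.

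Now compute successive conditional densities, given $(\theta,W^\circ)$. First, $Y$ has density $\varphi_{s_0}^{\mathbb R^n}(e_0)$.

Next, condition on $\zeta_1,\dots,\zeta_{j-1}$ and on $\mathsf B(s)$ for $s\ge s_{j-1}$. This fixes $S_j$, and $P_{S_j}\mathsf B$ on $[0,s_{j-1}]$ is a Brownian bridge ending at $P_{S_j}e_{j-1}$. Since $s_{j-1}-s_j=a_j^2$, Bayes' rule shows that $g_j$ has density
$$
\varphi^{S_j}_{s_j}(e_j)\big/\varphi^{S_j}_{s_{j-1}}(e_{j-1})
$$
with respect to $N(0,P_{S_j})$. This expression depends only on $W^\circ$, $Y$ and the transcript.

Finally, $h_j$ has density $\exp(\lambda_jb_j-\lambda_j^2r_j/2)$ with respect to $N(0,P^\perp_{V_j})$.

Multiply these densities and use $\varphi_{s_j}^{S_j}(e_j)=\varphi_{s_j}(x_j)\,\varphi_{s_j}^{S_{j+1}}(e_j)$. The product telescopes to $\mathsf q_{\mathfrak s}$. ∎

### Proof of Lemma 4.5

*Step 1: a good event.* For a constant $L\ge1$, let
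$$
\mathcal G=\big\{t\le\|\beta\|^2\le L^2,\quad\|Y-W^\circ\|\le L\sqrt n,\quad\|[g_1,\dots,g_k]\|_{\rm op}\le L\sqrt n\big\}.
$$
By (5), $t<\mathbb E\Theta^2/m$. Given $\beta$, the vector $Y-W^\circ$ is $N(0,(\sigma^2+\|\beta\|^2)I_n)$. So the first two conditions hold with some constant $L_0$, outside an event of exponentially small probability.

For the third, fix unit vectors $w\in\mathbb R^k$ and $w'\in\mathbb R^n$. Under $Q_y$, the sum $\sum_jw_j\langle w',g_j\rangle$ is sub-Gaussian with variance proxy $1$. Using $\frac14$-nets,
$$
Q_y\big(\|[g_1,\dots,g_k]\|_{\rm op}>L\sqrt n\big)\le9^{n+k}e^{-L^2n/8}.
$$
By Lemma 4.2, $\mathsf p\le(2\pi\sigma^2)^{-n/2}$. The ball $\|y-W^\circ\|\le L_0\sqrt n$ has volume at most $(2\pi eL_0^2)^{n/2}$. Multiplying these three bounds and taking $L$ large gives $\mathbb P(\mathcal G^c)\le e^{-c_1n}$.

Below, $C$ denotes constants depending only on $L$ and $\sigma$.

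*Step 2: rounding.* On $\mathcal G\cap\{r_k<t\}$ there is $\ell<k$ with $r_\ell\ge t>r_{\ell+1}$. Choose a schedule as follows.

- Take $a$, with nonzero coordinates, from a fixed $\eta$-net of the ball of radius $L$ in $\mathbb R^\ell$, so that $\|a-a^\circ\|\le\eta$.
- Take $\tau\in\{t,t+\eta,\dots\}\cap[t,L^2]$ with $|\tau-r_\ell|\le\eta$.

Since $r_j=r_\ell+\sum_{j<i\le\ell}(a_i^\circ)^2$, we have
$$
\sigma^2\le s_j\le C,\quad|s_j-\sigma^2-r_j|\le C\eta,\quad\|e(a)\|\le C\sqrt n,\quad\|e(a)-e(a^\circ)\|\le C\eta\sqrt n. \tag{7}
$$
The $u_j$ are orthonormal, so the vector $(x_j/s_j)_j$ has norm at most $C\sqrt n$. Take $\lambda$ within $\eta\sqrt n$ of it, from a fixed net of that ball.

Then $E_{\mathfrak s}(\eta)$ holds. The number of possible schedules is at most $\sum_{\ell<k}(C/\eta)^{2\ell+1}\le(C/\eta)^{2k}$.

*Step 3: the likelihood ratio.* By (7), the logarithms of the first factors of $\mathsf p$ and $\mathsf q_{\mathfrak s}$ differ by at most $C\eta n$.

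Put $x_j^\circ=\langle u_j,e(a^\circ)\rangle$. Round $j$ contributes to $\log(\mathsf p/\mathsf q_{\mathfrak s})$ the amount
$$
\frac12\log\frac{s_j}{\sigma^2}-\frac{(x_j^\circ-b_j)^2}{2\sigma^2}-\lambda_jb_j+\frac{x_j^2}{2s_j}+\frac{\lambda_j^2r_j}2 .
$$
Maximizing over $b_j$ bounds the sum of the second and third terms by $-\lambda_jx_j^\circ+\lambda_j^2\sigma^2/2$. Completing the square, the contribution is at most
$$
C+\frac{s_j}2\Big(\lambda_j-\frac{x_j}{s_j}\Big)^2+\lambda_j(x_j-x_j^\circ)+\frac{\lambda_j^2}2(\sigma^2+r_j-s_j).
$$
Sum over $j$, using (7), $\|\lambda\|\le C\sqrt n$ and Cauchy–Schwarz. This gives $\mathsf p\le e^{C(k+\eta n)}\maths f q_{\mathfrak s}$ for the chosen schedule, that is, $\log(\mathsf p/\mathsf q_{\mathfrak s})\le C(k+\eta n)$.

Therefore $\mathcal G\cap\{r_k<t\}$ is covered by the events
$$
E_{\mathfrak s}(\eta)\cap\{\mathsf p\le e^{C(k+\eta n)}\mathsf q_{\mathfrak s}\}.
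$$
Integrating $\mathsf p$ over each of them against $\mathbb M$ proves the lemma. ∎

### Proof of Lemma 4.6

We use a standard consequence of taking a $\frac12$-net of the sphere. If $D\in\mathbb R^d$ satisfies $\mathbb Ee^{\langle w,D\rangle}\le e^{v\|w\|^2/2}$ for all $w$, then
$$
\mathbb P(\|D\|>x)\le5^de^{-x^2/8v}. \tag{8}
$$

**Claim.** *Let $(A_i,R_i)_{i\le N}$ be i.i.d. pairs with $A_1$ sub-Gaussian, and let $\delta>0$. There is $c>0$, depending only on $\delta$ and the law of the pair, with the following property. Let $S\subset\mathbb R^N$ be a subspace of dimension at most $cN$, determined by $R$ and by randomness independent of $(A,R)$. Then, outside an event of probability $3e^{-cN}$,*
$$
\|P_SA\|\le\sqrt N\big(\|\mathbb E[A_1\mid R_1]\|_{L^2}+\delta\big).
$$

To prove this, split $A_i=A_i'+A_i''$ by truncation, with $|A_i'|\le L$ and $\|A_1''\|_{L^2}\le\delta/8$. Put $M_i=\mathbb E[A_i'\mid R_i]$. By Bernstein's inequality, outside two exponentially unlikely events,
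$$
\|A''\|\le\delta\sqrt N/4,\qquad\|M\|\le\sqrt N\big(\|\mathbb E[A_1\mid R_1]\|_{L^2}+\delta/4\big).
$$
Given $R$ and the extra randomness, $S$ is fixed and $A'-M$ has independent, centered, bounded coordinates. Hoeffding's lemma and (8) give
$$
\mathbb P\big(\|P_S(A'-M)\|>\delta\sqrt N/2\big)\le5^{cN}e^{-\delta^2N/32L^2}.
$$
The Claim follows for small $c$.

Now write $I_t=I(F\star N_t)$. By (5), we may choose $\delta>0$ so that $\gamma=(\sqrt{I_t}+3\delta)^2$ satisfies $\mathrm{mmse}(\gamma)>mt$. Put $\eta_0=\delta$. The vector $\lambda$ is deterministic, and there are two cases.

*Case 1: $\|\lambda\|^2\le\gamma n$.* The observations $\lambda_j\beta+\zeta_j$ can be generated from $R=\sqrt\gamma\,\theta+\mathbf Z'$, where $\mathbf Z'\sim N(0,I_p)$. Namely, take $\lambda_jR/\sqrt{\gamma n}$ and add independent Gaussian noise with covariance $(I_\ell-\lambda\lambda^{\mathsf T}/(\gamma n))\otimes I_p$. The algorithm's other inputs come from $(W^\circ,\mathsf B)$, which is independent of these variables.

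So the Claim applies with $A=\theta$ and $S=V_{\ell+1}$. Combine it with Bernstein's inequality for $\|\theta\|^2$. For any fixed $\delta'>0$, outside an exponentially unlikely event,
$$
nr_{\ell+1}=\|\theta\|^2-\|P_{V_{\ell+1}}\theta\|^2\ge p\,(\mathrm{mmse}(\gamma)-\delta').
$$
For small $\delta'$ and large $n$ this exceeds $nt$, and $E_{\mathfrak s}(\eta_0)$ fails.

*Case 2: $\|\lambda\|^2>\gamma n$.* On $E_{\mathfrak s}(\eta_0)$ we then have
$$
\|(x_j/s_j)_j\|>\sqrt n\,(\sqrt{I_t}+2\delta). \tag{9}
$$
Put $s_*=\sigma^2+t\le s_\ell$, $A=\mathsf B(s_*)/s_*$ and $R=W^\circ+\mathsf B(s_*)$. The coordinates of $R$ have law $F\star N_t$, so Tweedie's formula gives $\|\mathbb E[A_1\mid R_1]\|_{L^2}=\sqrt{I_t}$.

The algorithm's inputs are functions of $R$, $\theta$, the $\zeta_j$ and the increments of $\mathsf B$ after time $s_*$. The last three are independent of $(A,R)$. By the Claim, outside an exponentially unlikely event,
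$$
\|P_{U_\ell}A\|\le\sqrt n\,(\sqrt{I_t}+\delta). \tag{10}
$$

It remains to compare $x_j/s_j$ with $\langle u_j,A\rangle$. Set $s_{\ell+1}=s_*$ and
$$
\Delta_i=\mathsf B(s_{i+1})/s_{i+1}-\mathsf B(s_i)/s_i .
$$
By time inversion, $\Delta_i$ is $N(0,(1/s_{i+1}-1/s_i)I_n)$. It is independent of $\theta$, $W^\circ$, the $\zeta_j$ and $(\mathsf B(s))_{s\ge s_i}$. Those variables determine $u_1,\dots,u_i$ and $\Delta_1,\dots,\Delta_{i-1}$.

Put $D_j=\langle u_j,A\rangle-x_j/s_j$. By Lemma 4.4, for deterministic $w\in\mathbb R^\ell$,
$$
\langle w,D\rangle=\sum_{i\le\ell}\Big\langle\sum_{j\le i}w_ju_j,\ \Delta_i\Big\rangle .
$$
Each inner sum has norm at most $\|w\|$. Successive conditioning gives $\mathbb Ee^{\langle w,D\rangle}\le e^{\|w\|^2/2s_*}$. By (8), $\|D\|\le\delta\sqrt n$ outside an event of probability $5^\ell e^{-\delta^2s_*n/8}$. Together with (10), this contradicts (9).

In both cases, the law of the pair used in the Claim does not depend on the schedule. So a single $c_0$ serves all schedules. ∎

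### Proof of Theorem 1.3

Fix a small $\eta>0$.

*Lower bound.* Choose an even probability density $Q$ with $Q(0)\ge(1-\eta)/2\pi$ whose Fourier transform $\hat Q$ is smooth and supported in $[-1,1]$. One may take $Q=|\hat g|^2/2\pi$, where $g\in C_c^\infty(-\frac12,\frac12)$ is real, has $\|g\|_2=1$, and is close to $1$ in $L^2$.

For $\Omega\ge1$, define $h$ by $\hat h(\xi)=\hat Q(\xi/\Omega)e^{\xi^2/2}$. Then $h$ is even, $\int h=1$, and
$$
(h\star\varphi_1)(x)=\Omega\,Q(\Omega x)\ge0 .
$$
Bounding $\|\hat h\|_1+\|\hat h''\|_1$ gives $|h(x)|\le D/(1+x^2)$, where $D=C_\eta\Omega^3e^{\Omega^2/2}$. Consequently
$$
\Big|2\int_0^xh\Big|\le1+\frac{\pi D}{\sqrt{1+x^2}} .
$$

Take $\Omega^2=(1-\eta)\log(1/\alpha)$ and $\mu=\alpha\Omega/\pi$, and put
$$
\psi(x)=\mu\Big(2\int_0^xh+\eta\arctan x\Big).
$$
Then
$$
\psi^2\le\mu^2(1+2\eta)^3+\frac{(1+1/\eta)\pi^2\mu^2D^2}{1+x^2},\qquad2\psi'=4\mu h+\frac{2\eta\mu}{1+x^2}.
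$$
Since $\mu D^2=O(\Omega^7\alpha^\eta)\to0$, for small $\alpha$ we have $2\psi'-\psi^2\ge4\mu h-\mu^2(1+2\eta)^3$.

The contamination contributes a nonnegative amount to the expectation of $h$, because $h\star\varphi_1\ge0$. So (2) gives
$$
i_M\ge4\mu\alpha\Omega\,Q(0)-\mu^2(1+2\eta)^3\ge\frac{\alpha^2\Omega^2}{\pi^2}\big(2(1-\eta)-(1+2\eta)^3\big).
$$
Letting $\eta\to0$ proves the lower bound.

*Upper bound.* We hide the clean atom in a short stretch of lattice. Fix $S\ge1$ and put
$$
\vartheta=\frac{S^2}{S^2+1},\qquad\Omega^2=\vartheta^{-2}\log(1/\alpha),\qquad\mu=(1+\eta)\frac{\alpha\Omega}\pi .
$$
Define
$$
w(x)=\tfrac\mu2e^{-\mu|x|},\qquad\chi(x)=\tfrac\mu2e^{-\mu^2S^2/2}e^{-x^2/2S^2}\le w(x),
$$
and consider the positive measure
$$
\nu=(w-\chi)\,dx+\frac{2\pi}\Omega\sum_{j\in\mathbb Z}\chi(2\pi j/\Omega)\,\delta_{2\pi j/\Omega}.
$$
By Poisson summation, $\nu\star\varphi_1=f_0+f_1$, where $f_0=w\star\varphi_1$ and
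$$
f_1(x)=\chi(0)\sqrt\vartheta\,e^{-x^2/(2(S^2+1))}\sum_{l\ne0}e^{-\vartheta l^2\Omega^2/2}\cos(\vartheta l\Omega x).
$$
For small $\alpha$,
$$
|f_0'|\le\mu f_0,\qquad f_0\ge c\mu e^{-|x|},\qquad|f_1|+|f_1'|\le C_S\,\mu\,\Omega\,e^{-\vartheta\Omega^2/2}e^{-|x|}.
$$
Thus $f_1/f_0\to0$ uniformly. Since $\vartheta<1$,
$$
\int f_1'^2/f_0=O(\mu\Omega^2\alpha^{1/\vartheta})=o(\mu^2).
$$
It follows that $\nu(\mathbb R)\to1$ and $I(f_0+f_1)\le(1+o(1))\mu^2$.

Also $\nu(\{0\})=(1+\eta+o(1))\alpha$. For small $\alpha$, the normalized measure therefore has the form $\alpha\delta_0+\varepsilon H$. Hence
$$
i_M\le(1+o(1))\,(1+\eta)^2\,\vartheta^{-2}\,\frac{\alpha^2\log(1/\alpha)}{\pi^2}.
$$
Let $\eta\to0$ and $S\to\infty$. ∎

## References

[BBEY13] D. Bean, P. Bickel, N. El Karoui, B. Yu. Optimal M-estimation in high-dimensional regression. *PNAS* 110 (2013).

[BC83] P. Bickel, J. Collins. Minimizing Fisher information over mixtures of distributions. *Sankhyā A* 45 (1983).

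[BHSW20] M. Braverman, E. Hazan, M. Simchowitz, B. Woodworth. The gradient complexity of linear regression. *COLT* (2020).

[Bic83] P. Bickel. Minimax estimation of the mean of a normal distribution subject to doing well at a point. In *Recent Advances in Statistics* (1983).

[BKMMZ19] J. Barbier, F. Krzakala, N. Macris, L. Miolane, L. Zdeborová. Optimal errors and phase transitions in high-dimensional generalized linear models. *PNAS* 116 (2019).

[BM11] M. Bayati, A. Montanari. The dynamics of message passing on dense graphs, with applications to compressed sensing. *IEEE Trans. Inform. Theory* 57 (2011).

[BMN20] R. Berthier, A. Montanari, P.-M. Nguyen. State evolution for approximate message passing with non-separable functions. *Inf. Inference* 9 (2020).

[CMW20] M. Celentano, A. Montanari, Y. Wu. The estimation error of general first order methods. *COLT* (2020).

[DGKLP25] I. Diakonikolas, C. Gao, D. Kane, J. Lafferty, A. Pensia. Information-computation tradeoffs for noiseless linear regression with oblivious contamination (2025).

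[DJM13] D. Donoho, I. Johnstone, A. Montanari. Accurate prediction of phase transitions in compressed sensing via a connection to minimax denoising. *IEEE Trans. Inform. Theory* 59 (2013).

[DM15] D. Donoho, A. Montanari. Variance breakdown of Huber (M)-estimators: $n/p\to m\in(1,\infty)$. arXiv:1503.02106.

[DM16] D. Donoho, A. Montanari. High dimensional robust M-estimation: asymptotic variance via approximate message passing. *Probab. Theory Related Fields* 166 (2016).

[dNS21] T. d'Orsi, G. Novikov, D. Steurer. Consistent regression when oblivious outliers overwhelm. *ICML* (2021).

[Hub64] P. Huber. Robust estimation of a location parameter. *Ann. Math. Statist.* 35 (1964).

[LW24] G. Li, Y. Wei. A non-asymptotic distributional theory of approximate message passing for sparse and robust regression. Preprint (2024).

[Mal78] C. Mallows. Problem 78-4: Minimizing an integral. *SIAM Review* 20 (1978).

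[MW22] A. Montanari, Y. Wu. Statistically optimal first order algorithms: a proof via orthogonalization. arXiv:2201.05101.

[SER18] M. Simchowitz, A. El Alaoui, B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. *STOC* (2018).

[WV12] Y. Wu, S. Verdú. Optimal phase transitions in compressed sensing. *IEEE Trans. Inform. Theory* 58 (2012).
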